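\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\AS}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lin}{\textbf{in}}
\newcommand{\out}{\textbf{out}}
\newcommand{\undec}{\textbf{undec}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Number of Labellings Needed to Elicit Preferences in Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preference-based argumentation, a reduction uses an agent's preferences to turn attacks into defeats. Work on the inverse problem asks which preferences, if any, explain one given labelling. In this paper we ask how many labellings it takes to identify the defeats that the agent actually uses. The framework is known and has $n$ arguments and no self-attacks, the preferences form a hidden total preorder, and each question returns the grounded labelling of a chosen set of arguments. We introduce a parameter $\varphi<n$ of the conflict graph. Under attack reflection and under weak attack removal, a randomised strategy that never errs needs only $\varphi\log^{O(1)}n$ questions in expectation. Under attack reflection this is optimal, up to polylogarithmic factors, on every framework with a triangle-free conflict graph. For all four standard reductions we determine, to the same precision, the worst-case cost in terms of size, maximum degree and chromatic number. We also show that the choice of reduction can change the cost almost quadratically.
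\end{abstract}

\section{Introduction}

Abstract argumentation \citep{dung} evaluates arguments on the basis of the attacks between them. Agents who agree on the attacks may still reach different conclusions, because they rank the arguments differently. Preference-based frameworks model this with a \emph{reduction}, which keeps, removes or reverses each attack according to the agent's preferences \citep{ac,av,kaci}.

Conclusions are easier to observe than preferences, which has led to the study of the inverse problem. \citet{mov18,mov24} compute preferences that explain a given extension. \citet{zyov} show that, for each of four reductions, one can decide in polynomial time whether some preference makes a given labelling complete. Both lines of work are motivated by preference elicitation: learning an agent's preferences from its conclusions. However, one labelling may have exponentially many explanations, and these may disagree about what the agent will conclude next. Elicitation needs several labellings, and this raises the question of how many.

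We study the following setting. An analyst knows the framework and the reduction. The analyst repeatedly presents a set of arguments, with all the attacks among them, and the agent returns its grounded labelling. The aim is to recover the agent's whole defeat relation. Asking about two arguments at a time can take a quadratic number of questions. Large questions can reveal many preferences at once, but the arguments in them interfere with one another.

We measure this interference by the \emph{forest ratio} $\varphi$ of the conflict graph (Definition~\ref{def:phi}). Throughout, frameworks have $n$ arguments and no self-attacks, preferences are total preorders, and cost is the expected number of questions of a randomised strategy that never errs. The notation $\tilde O$ and $\tilde\Theta$ hides fixed powers of $\log n$. Our contributions are the following.

\begin{enumerate}
\item Under Reductions 1 and 2, every framework can be elicited with $\tilde O(\varphi)$ questions. Under Reduction 1, every framework with a triangle-free conflict graph needs $\Omega(\varphi/\log^2n)$ questions (Theorem~\ref{thm:main}). The cost of each such framework is therefore $\tilde\Theta(\varphi)$.
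\item Under Reduction 1, a random conflict graph of average degree $d\ge\log^2n$ has cost $\tilde\Theta(d)$ with high probability. A questionnaire fixed in advance needs $\Omega(d^2/\log n)$ questions (Corollary~\ref{cor:random}).
\item Under each of the four reductions, the worst-case cost for maximum degree at most $\Delta$ and chromatic number at most $\chi$, where $2\le\chi\le\Delta<n$, is $\tilde\Theta(\min\{n,\chi\Delta\})$ (Theorem~\ref{thm:all}).
\item Some frameworks cost $\tilde O(\sqrt n)$ under Reduction 1 and $\Omega(n/\log n)$ under Reduction 3 (Proposition~\ref{prop:sep}).
\end{enumerate}

These are asymptotic bounds on the number of questions. The power of $\log n$ in the upper bounds is large, and we have not optimised it.

Section~\ref{sec:back} recalls the necessary notions. Section~\ref{sec:main} defines the elicitation problem, develops a strategy common to all reductions, and then treats the reductions in turn. Section~\ref{sec:rel} discusses related work and open questions, and Section~\ref{sec:conc} concludes.

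\section{Background}\label{sec:back}

\begin{definition}[AAF]
An \emph{abstract argumentation framework} is a pair $\AS=(\A,\C)$ consisting of a finite set of arguments and an attack relation $\C\subseteq\A\times\A$. Its \emph{conflict graph} $G$ is the undirected graph on $\A$ with an edge $uv$ whenever $(u,v)\in\C$ or $(v,u)\in\C$. The edge is \emph{mutual} if both attacks are present, and $\AS$ is \emph{symmetric} if all edges are mutual.
\end{definition}

We assume that $\C$ is non-empty and contains no self-attack. We write $n=|\A|$, and $\Delta$ and $\chi$ for the maximum degree and the chromatic number of $G$. Unless another graph is specified, adjacency refers to $G$.

\begin{definition}[Grounded labelling]
Start with no labels, and apply the following rules for as long as they label a new argument. Label an argument $\lin$ if all its attackers are $\out$, and label it $\out$ if some attacker is $\lin$. Then label the remaining arguments $\undec$. The result is the \emph{grounded labelling}.
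\end{definition}

This is the least complete labelling \citep{caminada}. In an acyclic framework it is the only complete labelling, and it does not use $\undec$.

Preferences are given by a total preorder $\preceq$ on $\A$, where $u\preceq v$ means that $v$ is at least as preferred as $u$. Its strict part is $\prec$ and its equivalence is $\simeq$. We call it \emph{strict} if distinct arguments are never equivalent. \citet{zyov} order each connected component separately. Concatenating their orders gives a total preorder with the same defeats.

\begin{definition}[Reductions; \citealp{kaci}]
For $i\in\{1,2,3,4\}$, Reduction $i$ produces the framework $\AS^i_\preceq=(\A,\C_i)$, whose attacks are called \emph{defeats}:
\begin{align*}
\C_1&=\{(v,u)\in\C\mid u\preceq v\}\cup\{(v,u)\mid (u,v)\in\C,\ u\prec v\}, & \C_3&=\C_1\cup\C_2,\\
\C_2&=\{(v,u)\in\C\mid u\preceq v\text{ or }(u,v)\notin\C\}, & \C_4&=\{(v,u)\in\C\mid u\preceq v\}.
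\end{align*}
\end{definition}

On symmetric frameworks the four reductions coincide.

\begin{example}\label{ex:path}
Let $\A=\{a,b,c\}$, with mutual edges $ab$ and $bc$. If $b$ is less preferred than both $a$ and $c$, then $a$ and $c$ are $\lin$ and $b$ is $\out$. The order $a\prec b\prec c$ gives the same labelling, although $b$ now defeats $a$. The presence of $c$ hides this defeat.
\end{example}

\section{Eliciting Preferences under Preference-Based Reductions}\label{sec:main}

We begin by stating the problem and the parameter that governs it.

\begin{definition}[Elicitation]
A \emph{question} is a set $S\subseteq\A$. Its \emph{answer} is the grounded labelling of $(S,\C_i\cap(S\times S))$. A \emph{strategy} knows $\AS$ and $i$, asks questions that may depend on earlier answers and on random choices, and must output $\C_i$ correctly for every $\preceq$. Its cost is the maximum over $\preceq$ of the expected number of questions. We write $Q_i(\AS)$ for the infimum of the costs of all strategies.
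\end{definition}

The answers depend only on $\C_i$, so $\C_i$ is all that can be learned about $\preceq$. A \emph{batch} is a list of questions chosen before any of them is answered.

\begin{definition}[Forest ratio]\label{def:phi}
Two edges of $G$ \emph{interfere} if they share an end or an end of one is adjacent to an end of the other. An \emph{induced matching} is a set of edges no two of which interfere. For a set $H$ of edges, let $\nu(H)$ be the largest size of an induced matching of $G$ contained in $H$. The \emph{forest ratio} is
\[
\varphi=\varphi(\AS)=\max\{\,|H|/\nu(H)\mid H\text{ is a non-empty set of edges of $G$ with no cycle}\,\}.
\]
\end{definition}

Taking $H$ to be a star gives $\varphi\ge\Delta$, and clearly $\varphi\le n-1$.

\begin{example}
Let $\AS$ be symmetric with $G=K_{s,s}$. Any two edges interfere, so $\varphi=2s-1$. If one side is preferred to the other, any single defeat can be reversed without changing the rest. Hence a strategy that asks only about pairs needs $s^2$ questions. Theorem~\ref{thm:main} uses $\tilde O(s)$.
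\end{example}

A \emph{star forest} is a union of vertex-disjoint stars, each with a designated centre. Every forest is a union of two star forests: root each tree and split the edges by the parity of the depth of the parent.

To treat the reductions together, we describe $\C_i$ edge by edge. This is a reformulation of the preference functions of \citet{zyov}.

\begin{definition}[Status and claims]
For an edge $uv$, we say that $v$ \emph{beats} $u$ if $u\prec v$, or if $u\simeq v$ and $(u,v)\notin\C$. If neither end beats the other, the edge is \emph{tied}. The \emph{status} of the edge says which of these three cases holds. Under Reduction 2 the \emph{sensitive} edges are the mutual ones, and under the other reductions all edges are sensitive.

A \emph{claim} is an ordered pair $(v,u)$ on a sensitive edge, with \emph{centre} $v$ and \emph{leaf} $u$. It is \emph{true} if $v$ beats $u$. Its \emph{type} records whether the edge is mutual, only $v$ attacks $u$, or only $u$ attacks $v$.
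\end{definition}

Table~\ref{tab} follows from the definitions. It shows that knowing $\C_i$ is the same as knowing the status of every sensitive edge.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Type of $(v,u)$ & Reduction & Defeats if true & Defeats if false\\
\midrule
mutual & 1--4 & $v\to u$ & $u\to v$ (both directions if tied)\\
either one-way type & 1 & $v\to u$ & $u\to v$\\
only $v$ attacks $u$ & 3 & $v\to u$ & both directions\\
only $u$ attacks $v$ & 4 & none & $u\to v$\\
only $v$ attacks $u$ & 4 & $v\to u$ & none\\
only $u$ attacks $v$ & 3 & both directions & $u\to v$\\
\bottomrule
\end{tabular}
\caption{The defeats on a sensitive edge.}\label{tab}
\end{table}

\begin{proposition}\label{prop:star}
Consider the answer to a question $S$.
\begin{enumerate}
\item It reveals the status of each sensitive edge that is a component of $G[S]$.
\item Suppose that a component of $G[S]$ is a star with centre $v$, and that the pairs $(v,u)$ on its edges are claims of one type. Then the answer reveals whether all these claims are true.
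\end{enumerate}
\end{proposition}

\begin{proof}
Components are labelled independently. The four defeat relations on two arguments have different grounded labellings, which gives the first statement. For the second, note that in a star only $v$ can make a leaf $\out$. So in the first four rows of Table~\ref{tab}, all claims are true iff $v$ is $\lin$. In the fifth row they are all true iff every leaf is $\out$, and in the sixth iff no leaf is $\lin$.
\end{proof}

\subsection{A strategy common to all reductions}

Sparse sets of edges can be settled through induced matchings. For dense sets we predict the statuses and then verify many claims with each question. The predictions must be unusually accurate. One false claim can stop its centre from being $\lin$. The other leaves of that centre may then become $\lin$ and hide defeats elsewhere, as in Example~\ref{ex:path}. When degrees are about $d$, ordinary sampling leaves $\tilde O(n)$ false claims, whereas we can afford only $\tilde O(n/d)$. We close this gap by discarding a small fraction of the claims.

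We fix the parameters
\[
\ell=\lceil\log_2n\rceil+2,\qquad P=40\ell^3,\qquad q=\frac1{2P(\ell+1)},\qquad \lambda=\frac{100\ell^2}{q}.
\]
Thus $\ell\ge3$, and $\lambda=O(\log^6n)$ is an integer.

The next proposition says that the claims violated by an order, if there are few of them, lie in a small set with a very short description. Its proof adapts the container method of \citet{kw} from independent sets to orders.

Let $K$ be a bipartite graph whose sides $X$ and $Y$ have at most $n$ vertices each. A \emph{placement} is a function $x\colon X\cup Y\to\{1,\dots,2^\ell\}$, and we put
\[
W(x)=\{vu\in K\mid v\in X,\ u\in Y,\ x(v)<x(u)\}.
\]

\begin{proposition}[Containers]\label{prop:cont}
Suppose that every vertex of $X$ has degree at most $D$ in $K$. Let $R\ge0$, and let $k\ge\theta\ge1$ be integers. To each placement $x$ with $|W(x)|\le R$ one can assign a subset of $K$ that includes $W(x)$, called its \emph{container}, so that:
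\begin{enumerate}
\item each container has at most $DR/\theta+2k\ell|X|$ edges;
\item there are at most $\exp\big(2\ell(R/\theta+2\theta\ell|Y|/k)\big)$ different containers.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $v\in X$ \emph{heavy} if more than $\theta$ of its edges lie in $W(x)$. There are at most $R/\theta$ heavy vertices. Put all their edges in the container and set these vertices aside.

Assign every other vertex to the interval $[1,2^\ell]$. In each of $\ell$ rounds we halve every interval and divide its vertices between the halves, maintaining two invariants.
\begin{itemize}
\item[(I1)] If $v\in X$ is assigned to $[s,t]$, then $x(v)\ge s$. If $u\in Y$ is assigned to $[s,t]$, then $x(u)\le t$.
\item[(I2)] Every edge of $W(x)$ outside the container has both ends assigned to the same interval.
\end{itemize}
To split $[s,t]$ into $[s,c]$ and $[c+1,t]$, first put all its $Y$-vertices in the upper half. Then take its $X$-vertices $v$ in a fixed order that does not depend on $x$. Let $N$ be the set of $K$-neighbours of $v$ that are currently in the upper half.
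\begin{itemize}
\item[(a)] If $|N|<2k$, put $v$ in the lower half and add the edges from $v$ to $N$ to the container.
\item[(b)] If $|N|\ge2k$ and $x(v)>c$, put $v$ in the upper half.
\item[(c)] If $|N|\ge2k$ and $x(v)\le c$, put $v$ in the lower half and add its edges in $W(x)$ to the container. Move every $u\in N$ with $vu\notin W(x)$ to the lower half.
\end{itemize}
A vertex $u$ moved in (c) has $x(u)\le x(v)\le c$, so (I1) is preserved. For (I2), let $vu\in W(x)$ be outside the container after the round. Then $v$ was not in case (c). In case (a), $u$ was already in the lower half. In case (b), $x(u)>x(v)>c$, so $u$ stays in the upper half.

After $\ell$ rounds the intervals are single points. An edge $vu\in W(x)$ outside the container would then have $x(u)\le x(v)$, which is impossible. Hence the container includes $W(x)$. In each round a vertex of $X$ adds at most $2k$ edges, which proves the size bound.

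For the count, record the heavy vertices. For each occurrence of (c), record the round, the vertex $v$, and its at most $\theta$ neighbours in $W(x)$. This record suffices to repeat the construction without knowing $x$. Case (c) moves at least $2k-\theta\ge k$ vertices, so it occurs at most $|Y|/k$ times per round. The record is therefore a word of length at most $R/\theta+(\theta+1)\ell|Y|/k$. Its letters are heavy vertices, pairs (round, vertex), and vertices of $Y$. With one more letter for padding, the alphabet has size at most $(\ell+2)n+1\le e^{2\ell}$.
\end{proof}

\begin{definition}[Sparse and reliable sets]
A set of edges is \emph{sparse} if it has an orientation with all out-degrees below $2\lambda^{10}$. A \emph{claim set} is a set $K$ of claims of one type on distinct edges. A centre is \emph{faulty} if one of its claims in $K$ is false. We call $K$ \emph{reliable} if, for some $b\ge\lambda^{10}$, every argument is the leaf of fewer than $2b$ claims, and at most $\lambda^9|K|/b$ claims have a faulty centre.
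\end{definition}

A \emph{sample} of a set $U$ of edges contains each edge independently with probability $q$, together with its true status.

\begin{proposition}[Prediction]\label{prop:pred}
Let $U$ be a set of $m\ge1$ sensitive edges. From $\ell+1$ independent samples of $U$, and without asking questions, one can compute either nothing or one of the following:
\begin{itemize}
\item[(A)] the true statuses of at least $m/2$ edges of $U$;
\item[(B)] a sparse set of at least $m/(7\ell^2)$ edges of $U$;
\item[(C)] a claim set on at least $m/(7\ell^2)$ edges of $U$.
\end{itemize}
With probability at least $9/10$, the output is (A), (B), or a reliable claim set as in (C).
\end{proposition}

\begin{proof}
We first predict all statuses, then pass to a nearly regular part, and finally remove containers from it.

\textbf{Step 1:} For each edge of the first sample, draw an arrow from $v$ to $u$ if $v$ beats $u$, and draw both arrows if the edge is tied. An arrow from $v$ to $u$ implies $u\preceq v$, so the arguments of a strongly connected component are equivalent. Let $\preceq'$ be a total preorder whose classes are these components and in which no arrow points upwards. It gives the true status to every sampled edge and to every edge inside a class.

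With probability at least $0.94$, every $Z\subseteq\A$ spans at most $3\ell|Z|/q$ edges of $U$ on which $\preceq'$ gives the wrong status. Indeed, there are at most $n^{2z}$ choices of a set of size $z$ with a total preorder on it. A choice that is wrong on more than $3\ell z/q$ edges agrees with the sample with probability at most $e^{-3\ell z}$. Finally, $\sum_{z\ge1}n^{2z}e^{-3\ell z}\le\sum_{z\ge1}e^{-\ell z}<0.06$.

If at least half of $U$ lies inside classes of $\preceq'$, output (A). Otherwise turn each edge of $U$ between classes into a claim, with the higher end as its centre.

\textbf{Step 2:} Group these claims by their type, by the number of claims with the same centre, and by the number of claims with the same leaf. Round both numbers down to powers of two. There are at most $3\ell^2$ groups, so the largest group $K_0$ satisfies
\[
|K_0|\ge m/(6\ell^2)\ge16m/\lambda .
\]
Let $a$ and $b$ be its two rounded numbers. Then $K_0$ has at most $m/a$ centres, each with fewer than $2a$ claims, and at most $m/b$ leaves, each with fewer than $2b$ claims. Put $d=\min\{a,b\}$ and $\mu=m/(ab)$. Since $|K_0|\le(m/a)(m/b)=m\mu$, we have $\mu\ge1/\lambda$.

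If $d<\lambda^{10}$, the edges of $K_0$ form a sparse set and we output (B). Assume from now on that $d\ge\lambda^{10}$. The claims of $K_0$ involve at most $2m/d$ arguments. So, on the event of Step 1, at most $6\ell m/(qd)\le\lambda m/d$ of them are false.

\textbf{Step 3:} View $K_0$ as a bipartite graph between centres and leaves, with two copies of any argument that has both roles. Let $X$ be the centres if $a\le b$ and the leaves otherwise, and let $Y$ be the other side. Degrees in $X$ are below $2d$, and
\[
|X|\le m/d,\qquad |Y|\le\mu d .
\]

The false claims form the set $W(x^*)$ for some placement $x^*$. To see this, let $r\colon\A\to\{1,\dots,n\}$ represent $\preceq$. Let $\varepsilon=1$ if leaves attack their centres in the type of $K_0$, and $\varepsilon=0$ otherwise. Then $(v,u)$ is false iff $r(v)<r(u)+\varepsilon$. Place each centre $v$ at $r(v)$ and each leaf $u$ at $r(u)+\varepsilon$. If $X$ is the side of the leaves, subtract these values from $2^\ell+1$.

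Put
\[
\theta=\lambda^4,\qquad k=\lfloor d/\lambda^3\rfloor\ge\theta,\qquad R_j=2^{-j}\lambda m/d+\lambda^8\mu .
\]
For $j=0,\dots,\ell-1$, take a fresh sample. Choose a placement $x$ such that, in $K_j$, the set $W(x)$ has at most $\lambda R_j$ members and includes every claim that this sample shows to be false. If there is none, output nothing. Otherwise apply Proposition~\ref{prop:cont} to $K_j$ with $R=\lambda R_j$, and obtain $K_{j+1}$ by removing the container of $x$. At the end, output $K_\ell$.

Since $\mu\le m/d^2$, we have $R_j\le2\lambda m/d$. So each container has at most
\[
2d\lambda R_j/\theta+2k\ell m/d\le4m/\lambda^2+2\ell m/\lambda^3\le5m/\lambda^2
\]
members. In total we remove at most $m/\lambda\le|K_0|/16$ claims, and hence $|K_\ell|\ge m/(7\ell^2)$.

\textbf{Step 4:} Suppose that $K_j$ has at most $R_j$ false claims, as $K_0$ does on the event of Step 1. Then $x^*$ is a permitted choice, so we do not stop. The family of possible containers is fixed before the fresh sample is inspected. A container that omits more than $z$ false claims can be chosen only if the sample misses them all, which has probability at most $e^{-qz}$. We take a union bound over the containers and use $|Y|/k\le2\lambda^3\mu$. Except with probability $e^{-2\ell}$, the number of false claims in $K_{j+1}$ is at most
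\[
\frac{2\ell}{q}\Big(\frac{\lambda R_j}{\theta}+\frac{2\theta\ell|Y|}{k}+1\Big)
\le\frac{R_j}{\lambda^2}+0.08\lambda^8\mu+\lambda^2\mu
\le\frac{R_j+\lambda^8\mu}{2}=R_{j+1}.
\]

The total failure probability is below $0.06+\ell e^{-2\ell}<0.1$. Since $2^\ell d\ge ab$, we have $R_\ell\le2\lambda^8\mu$. When nothing fails, there are therefore at most $2\lambda^8\mu$ faulty centres. They carry at most $4a\lambda^8\mu=4\lambda^8m/b\le\lambda^9|K_\ell|/b$ claims, so $K_\ell$ is reliable.
\end{proof}

It remains to obtain the samples and to verify the claims. Only the second task depends on the reduction.

\begin{definition}[Verifier]
A \emph{verifier of cost $V$} for a set $E$ of sensitive edges receives a claim set $K$ on edges of $E$ and asks one batch of at most $V$ questions. It confirms only true claims. If $K$ is reliable, it confirms at least $|K|/2$ claims in expectation.
\end{definition}

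\begin{algorithm}[ht]
\caption{\textsc{Elicit}$(U)$, which returns the status of every edge of $U$}\label{alg}
\begin{algorithmic}[1]
\If{$U=\emptyset$} \Return \EndIf
\State Draw $P(\ell+1)$ independent subsets of $U$, each keeping every edge independently with probability $q$
\State Call \textsc{Elicit} on their union, which turns these subsets into samples
\State $U'\gets U$
\For{$P$ passes, as long as $U'\ne\emptyset$}
\State Apply Proposition~\ref{prop:pred} to $U'$, using the next $\ell+1$ samples restricted to $U'$
\State In case (B), settle half of the sparse set by asking induced matchings
\State In case (C), run the verifier
\State Remove from $U'$ the edges settled in this pass by (A), (B) or (C)
\EndFor
\State Ask each remaining edge of $U'$ on its own
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
If $E$ has a verifier of cost $V$, then Algorithm~\ref{alg} finds the status of every edge of $E$ without error. In expectation it asks $O(\ell^4(V+\lambda^{10}\varphi))$ questions in $O(\ell^4)$ batches.
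\end{proposition}

\begin{proof}
Every reported status is true, by Propositions~\ref{prop:star} and~\ref{prop:pred} and the definition of a verifier.

Any $h$ edges of a sparse set touch at least $h/(2\lambda^{10})$ arguments. They therefore include a forest with at least $h/(4\lambda^{10})$ edges, and hence an induced matching with at least $h/(4\lambda^{10}\varphi)$ edges. Removing such matchings one after another covers half of the sparse set with at most $\lceil4\lambda^{10}\varphi\rceil$ matchings. Each is settled by asking for the set of its ends. So a pass uses one batch of $O(V+\lambda^{10}\varphi)$ questions.

Fix $\preceq$ and the input $U$ of a call. Before each pass, $U'$ depends only on the samples and random choices of earlier passes. The next samples are independent of these, so Proposition~\ref{prop:pred} applies. In expectation the pass settles at least a fraction $\frac9{10}\cdot\frac1{14\ell^2}\ge\frac1{20\ell^2}$ of $U'$. After $P$ passes, the expected size of $U'$ is at most $n^2e^{-2\ell}\le1$. Apart from its recursive call, a call thus uses $O(\ell^3)$ batches and, in expectation, $O(\ell^3(V+\lambda^{10}\varphi))$ questions.

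By the choice of $q$, the input of the recursive call has expected size at most $|U|/2$. The input at depth $j$ is therefore non-empty with probability at most $n^22^{-j}$, and the expected number of calls is $O(\ell)$.
\end{proof}

\subsection{Preference-based Reductions 1 and 2: Attack reflection and weak attack removal}

Under these reductions, a true claim $(v,u)$ means that $v$ defeats $u$ and not conversely, while a false one means that $u$ defeats $v$. A centre that is $\lin$ can therefore keep all its leaves $\out$, even when they are in conflict with one another.

\begin{proposition}\label{prop:ver}
Under Reductions 1 and 2, the set of all sensitive edges has a verifier of cost $4\lambda^{10}\Delta$.
\end{proposition}

\begin{proof}
Let $K$ be a claim set and $p=1/(\lambda^{10}\Delta)$. Make each centre \emph{active} independently with probability $p$. A claim $(v,u)\in K$ is \emph{presented} if $v$ is active, $v$ has no active neighbour, and $v$ is the only active neighbour of $u$. The question $S$ consists of the ends of the presented claims. In $G[S]$, the centre of a presented claim is adjacent exactly to the leaves of its own presented claims.

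Confirm a presented claim $(v,u)$ if $v$ is $\lin$ and no other neighbour of $u$ is $\lin$. Such a claim is true. Otherwise $u$ defeats $v$, so the construction of the grounded labelling makes $u$ $\out$ before it makes $v$ $\lin$. This requires another neighbour of $u$ that is $\lin$.

Now let $K$ be reliable. Let $\sigma(u)$ be the number of claims whose centre is faulty and whose leaf is adjacent to $u$. Then $\sum_u\sigma(u)\le\Delta\lambda^9|K|/b$. Every leaf has fewer than $2b$ claims, so
\[
\sum_{(v,u)\in K}\sigma(u)\le2\lambda^9\Delta|K| .
\]
At most $|K|/8$ claims therefore have $\sigma(u)>16\lambda^9\Delta$, and at most $|K|/\lambda\le|K|/8$ have a faulty centre. Let $(v,u)$ be one of the remaining claims, of which there are at least $3|K|/4$.

Let $B$ consist of the centres other than $v$ that are adjacent to $v$ or $u$, together with the faulty centres that have a leaf adjacent to $u$. Then $v\notin B$ and $|B|\le18\lambda^9\Delta$. With probability at least $p(1-18/\lambda)\ge p/2$, the centre $v$ is active and no member of $B$ is. We show that the claim is then confirmed.

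The claim is presented. Any non-faulty centre of a presented claim is undefeated in $S$, so it is $\lin$ and its presented leaves are $\out$. In particular, $v$ is $\lin$. Every other neighbour of $u$ in $S$ is the leaf of a presented claim. The centre of that claim is active, hence outside $B$, hence not faulty. So this neighbour is $\out$, as required.

We ask $4/p$ independent questions of this kind. The expected number of confirmed claims is at least $\frac34(1-e^{-2})|K|\ge|K|/2$.
\end{proof}

We turn to the lower bound. The idea is that an answer can surprise the analyst only in places that hardly interfere with one another.

\begin{proposition}\label{prop:low}
Let $H$ be a star forest in $G$ with $h\ge1$ edges, in which no two leaves of the same star are adjacent. Then
\[
Q_1(\AS)=\Omega\Big(\frac{h}{\nu(H)\log^2n}\Big),
\]
even if the preferences are known to be strict.
\end{proposition}

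\begin{proof}
Let $B_1,\dots,B_r$ be the stars. Place all of $B_1$ above all of $B_2$, and so on, with the remaining arguments at the bottom in a fixed order. Place each leaf above or below its centre according to an independent fair coin, and order leaves on the same side in a fixed way. Reduction 1 directs every edge downwards, and only the edges of $H$ depend on the coins. So there are $2^h$ equally likely defeat relations. An argument of a question is $\lin$ if no higher neighbour is $\lin$, and is $\out$ otherwise.

\textbf{Step 1:} Fix a question $S$ and an \emph{arbitrary} distribution of the coins. Reveal the answer star by star. Call a member of $B_j$ \emph{alive} if it lies in $S$ and has no neighbour labelled $\lin$ in an earlier star. The other members of $B_j\cap S$ are $\out$. Call $B_j$ \emph{contested} if its centre and at least one leaf are alive. In a star that is not contested, all alive members are $\lin$. In a contested star there are two outcomes: the centre is $\lin$ and the alive leaves are $\out$, or the centre is $\out$ and the alive leaves are $\lin$.

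For each contested star, guess the outcome that is more probable given the labels of the earlier stars, breaking ties by a fixed rule. Let $J$ be the set of indices at which the guess is wrong. The set $J$ determines the answer.

\textbf{Step 2:} Say that a contested star \emph{threatens} an argument $w$ of a later star if its guessed outcome labels a neighbour of $w$ as $\lin$. If $w$ is alive, the guess was wrong at every star that threatens $w$. Whether a star threatens $w$ is determined by the earlier labels, and given these labels its guess is wrong with probability at most $1/2$. So the probability that $w$ is alive and threatened at least $2\ell$ times is at most $2^{-2\ell}\le n^{-2}$. With probability at least $1-1/n$, every alive argument is threatened fewer than $2\ell$ times. Assume that this happens.

For each $j\in J$, choose an edge $e_j$ of $B_j$ with both ends alive. Suppose that $j<j'$ lie in $J$, and that an end $y$ of $e_j$ is adjacent to an end $w$ of $e_{j'}$. Since $w$ is alive, $y$ is $\out$. The guess at $B_j$ was wrong, so it labelled $y$ as $\lin$. Thus $B_j$ threatens $w$.

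Each chosen edge therefore interferes with fewer than $4\ell$ earlier ones. Greedy colouring splits the chosen edges into at most $4\ell$ induced matchings, so $|J|\le4\ell\nu(H)$. As $|J|\le n$ always holds, the expected size of $J$ is at most $4\ell\nu(H)+1$.

\textbf{Step 3:} Write $J$ as a list of $\ell$-bit indices followed by an $\ell$-bit end mark. This is a prefix-free code, so the answer has entropy at most $\ell(4\ell\nu(H)+2)\le5\ell^2\nu(H)$ bits. The distribution of the coins was arbitrary, so the bound also holds conditionally on any earlier answers.

Take a strategy of cost $t$, where necessarily $t\ge1$, and stop it after $\lfloor3t\rfloor$ questions. By Markov's inequality it still finds the coins with probability at least $2/3$, and this remains true for some fixed value of its own random choices. By Fano's inequality its answers have entropy at least $2h/3-1$. By the chain rule they have entropy at most $15t\ell^2\nu(H)$. The bound follows.
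\end{proof}

The reduced frameworks in this proof are acyclic. The bound therefore holds just as well if the agent answers with complete, preferred or stable labellings.

\begin{theorem}\label{thm:main}
Let $\AS$ be a framework with $n$ arguments and no self-attacks.
\begin{enumerate}
\item $Q_1(\AS)$ and $Q_2(\AS)$ are $O(\varphi\log^{64}n)$, by a strategy that uses $O(\log^4n)$ batches in expectation.
\item If the neighbourhood of every argument induces a $c$-colourable graph, then $Q_1(\AS)=\Omega(\varphi/(c\log^2n))$. In particular, if $G$ is triangle-free then $Q_1(\AS)=\tilde\Theta(\varphi)$.
\item Some framework $\AS'$ obtained from $\AS$ by deleting attacks has $Q_1(\AS')=\Omega(\varphi(\AS)/\log^2n)$.
\end{enumerate}
If $\AS$ is symmetric, these statements hold for all four reductions.
\end{theorem}

\begin{proof}
The first statement follows from Propositions~\ref{prop:alg} and~\ref{prop:ver}, since $\Delta\le\varphi$.

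A forest attaining $\varphi$ contains a star forest $H$ with $|H|/\nu(H)\ge\varphi/2$. For the second statement, colour the leaves of each star with $c$ colours, keep a largest colour class in each star, and apply Proposition~\ref{prop:low}. Triangle-free graphs are the case $c=1$. For the third, delete all attacks between leaves of the same star. This does not change $\nu(H)$, and Proposition~\ref{prop:low} applies. The deletion preserves symmetry, which gives the last sentence.
\end{proof}

Deleting attacks never increases $\varphi$. By the third statement, $\varphi$ is thus, up to polylogarithmic factors, the smallest upper bound on $Q_1$ with this property.

Some restriction is needed in the second statement. Take the symmetric framework in which one hub is adjacent to all members of $s$ disjoint cliques of size $s$. Here $\varphi=s^2$. The cliques alone have forest ratio $s-1$, so $\tilde O(s)$ questions sort them all. A binary search in each clique then places the hub, for a total of $\tilde O(s)$ questions.

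The following estimate makes Theorem~\ref{thm:main} easy to apply.

\begin{proposition}\label{prop:phi}
Let $d\ge0$. Suppose that $\A$ splits into $r$ parts so that every subset $X$ of a part spans at most $|X|(d|X|/n+2\ell)$ edges. Then $\varphi=O(r\ell(d+\ell\Delta))$. In particular, every framework has $\varphi=\tilde O(\chi\Delta)$.
\end{proposition}

\begin{proof}
Take any forest. Losing a factor of at most $2r\ell$ in size, pass to a star forest $H$ whose centres lie in one part and whose stars have between $c$ and $2c-1$ leaves, for some $c\le\Delta$. Let $X$ be its set of centres and $h=|H|$, so that $c|X|\le h\le n$. The number of pairs of edges of $H$ with adjacent centres is at most
\[
4c^2|X|(d|X|/n+2\ell)\le4h(d+2\ell\Delta).
\]
In every other interfering pair, the leaf of one edge is adjacent to an end of the other. There are at most $2\Delta h$ such pairs. The interference graph on $H$ thus has average degree $O(d+\ell\Delta)$, and Tur\'an's theorem gives $h/\nu(H)=O(d+\ell\Delta)$. For the last statement, take the colour classes as parts and $d=0$.
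\end{proof}

We next compare strategies with \emph{questionnaires}, that is, fixed lists of questions whose answers determine the defeat relation for every $\preceq$.

\begin{proposition}\label{prop:fixed}
Under Reduction 1, the least size of a questionnaire equals the least number of induced matchings that cover the edges of $G$.
\end{proposition}

\begin{proof}
Such a cover gives a questionnaire by Proposition~\ref{prop:star}. Conversely, fix an edge $uv$. Take a strict order with $u$ and $v$ at the bottom and all their other neighbours at the top. Compare it with the order in which $u$ and $v$ are exchanged. A question $S$ that distinguishes the two must contain $u$ and $v$, and only their labels can differ. If $S$ contains another neighbour of $u$ or $v$, the highest such neighbour is $\lin$. Then one of $u,v$ is $\out$ under both orders, and the answers agree. So $uv$ must be a component of $G[S]$. For each $S$, the edges with this property form an induced matching.
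\end{proof}

\begin{corollary}\label{cor:random}
Let $G$ contain each edge independently with probability $d/n$, where $\log^2n\le d\le n$. With probability tending to $1$, every framework $\AS$ with conflict graph $G$ has $Q_1(\AS)=\tilde\Theta(d)$, while its questionnaires under Reduction 1 have size $\Omega(d^2/\log n)$.
\end{corollary}

\begin{proof}
With probability tending to $1$, we have $\Delta\le2d$, there are at least $nd/4$ edges, and the largest independent set has size $\alpha=O(n\log n/d)=o(n)$. These are the usual Chernoff and first-moment estimates. Moreover, every set $X$ spans at most $t=|X|(3d|X|/n+2\ell)$ edges. Indeed, $t$ is at least six times the mean, so it is exceeded with probability at most $2^{-t}\le n^{-2|X|}$, and we may sum over non-empty $X$.

Proposition~\ref{prop:phi} now gives $\varphi=\tilde O(d)$, and Theorem~\ref{thm:main} gives the upper bound. An induced matching has at most $\alpha$ edges, while a maximal matching has at least $(n-\alpha)/2$. Applying Proposition~\ref{prop:low} to a maximal matching gives $Q_1(\AS)=\Omega(d/\log^3n)$. By Proposition~\ref{prop:fixed}, a questionnaire has at least $nd/(4\alpha)$ questions.
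\end{proof}

\subsection{Preference-based Reductions 3 and 4: Reflection with weak removal, and attack removal}

Under these reductions a true claim need not make its leaf $\out$. We therefore present only leaves that are not in conflict with one another.

\begin{theorem}\label{thm:all}
For each $i\in\{1,2,3,4\}$, every framework without self-attacks satisfies
\[
Q_i(\AS)=\tilde O(\min\{n,\chi\Delta\}).
\]
Conversely, for all integers $2\le\chi\le\Delta<n$, there is a framework with $n$ arguments, maximum degree at most $\Delta$ and chromatic number at most $\chi$ such that $Q_i(\AS)=\Omega(\min\{n,\chi\Delta\}/\log^2n)$ for all four $i$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:phi}, $\varphi=\tilde O(\min\{n,\chi\Delta\})$. Theorem~\ref{thm:main} thus gives the upper bound for $i\le2$. For $i\ge3$ we supply two verifiers for Proposition~\ref{prop:alg}. Recall that in a reliable claim set, at most a fraction $1/\lambda$ of the claims have a faulty centre.

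\textbf{Step 1:} Fix a proper $\chi$-colouring. Present claims as in Proposition~\ref{prop:ver} with $p=1/(4\Delta)$, but keep only those whose leaf has one uniformly chosen colour. The question then induces disjoint stars. By Proposition~\ref{prop:star}, we can confirm the claims of each star in which all claims are true. A claim with a non-faulty centre is confirmed with probability at least $p(1-2\Delta p)/\chi=1/(8\chi\Delta)$. So $16\chi\Delta$ independent questions form a verifier, and $Q_i(\AS)=\tilde O(\chi\Delta)$.

\textbf{Step 2:} Name the arguments by distinct binary strings of length $\ell$. Let $E_j$ be the set of edges whose ends first differ in position $j$. We elicit $E_\ell,\dots,E_1$ in this order. In a claim set on $E_j$, the leaves of a centre $v$ agree in their first $j$ positions. The statuses of the edges between them are therefore known.

Draw arrows on these edges as in Step 1 of Proposition~\ref{prop:pred}. Choose one leaf from each strongly connected component that no arrow enters. The chosen leaves are pairwise non-adjacent, and each leaf $u$ of $v$ satisfies $u\preceq u'$ for some chosen $u'$. The claims have one type, so $v$ beats all its leaves iff it beats the chosen ones. By Proposition~\ref{prop:star}, one question decides this. One question per centre is thus a verifier of cost $n$ for $E_j$, and $Q_i(\AS)=\tilde O(n)$.

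\textbf{Step 3:} For the lower bound, put $s=\lfloor\Delta/2\rfloor$ and $c=\min\{\lceil\chi/2\rceil,\lfloor n/(s+1)\rfloor\}$. Take a clique of $c$ arguments, attach $s$ private leaves to each, make all edges mutual, and pad with isolated arguments. The degree and colouring constraints hold. The pendant edges form a star forest $H$ with $|H|=cs=\Omega(\min\{n,\chi\Delta\})$ and $\nu(H)=1$. Proposition~\ref{prop:low} applies, and the four reductions coincide.
\end{proof}

The bound $\tilde O(\varphi)$ does not extend to Reduction 3.

\begin{proposition}\label{prop:sep}
For infinitely many $n$, there is a framework with $n$ arguments such that $\varphi=\tilde O(\sqrt n)$, and hence $Q_1(\AS)=\tilde O(\sqrt n)$, but $Q_3(\AS)=\Omega(n/\log n)$.
\end{proposition}

\begin{proof}
Take disjoint blocks $M_1,L_1,\dots,M_s,L_s$ of size $s$, so that $n=2s^2$, and let $L=\bigcup_jL_j$. Join all of $M_j$ to all of $L_j$. Join each pair of arguments from different blocks of $L$ independently with probability $1/s$.

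As in Corollary~\ref{cor:random}, with probability tending to $1$ we have $\Delta\le3s$, and every $X\subseteq L$ spans at most $|X|(3|X|/s+2\ell)$ edges. A subset of $L$ of size $t\ge2s$ has at least $t^2/4$ pairs in different blocks. Some such subset is therefore independent with probability at most $s^{2t}e^{-t^2/(4s)}$, which tends to $0$ for $t=\lceil12s\ln s\rceil$. Fix a graph with the first two properties and no independent subset of $L$ of this size $t$. Proposition~\ref{prop:phi}, with parts $L$ and $\A\setminus L$ and with $d=6s$, gives $\varphi=\tilde O(s)$.

Rank the blocks from most to least preferred in the order listed. Make each edge a single attack from its lower end to its higher end. Under Reduction 3, every edge then carries defeats in both directions. So in each answer, the isolated arguments are $\lin$ and all others are $\undec$.

For $u\in L_j$ and $v\in M_j$, consider the order obtained by putting $v$ at the bottom of $M_j$, putting $u$ at the top of $L_j$, and exchanging the two. Its only effect is that $v$ no longer defeats $u$. The answer to $S$ changes only if $u\in S$ and $v$ is the only neighbour of $u$ in $S$. For a fixed $S$, the arguments $u$ of such pairs are distinct and pairwise non-adjacent. One question thus rules out fewer than $t$ of these $s^3$ alternatives. A strategy that never errs must rule out all of them, so $Q_3(\AS)\ge s^3/t=\Omega(n/\log n)$.
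\end{proof}

\section{Related and Future Work}\label{sec:rel}

The closest work is that of \citet{zyov}, from which we take the setting and the edge-by-edge view of preferences, and that of \citet{mov18,mov24}. Both start from a single labelling or extension. They ask whether it has an explanation and what the explanations are, whereas we ask how many labellings single out the agent's own defeat relation. We are not aware of earlier bounds for this problem.

Other work aims to recover the attacks, either by questioning an agent \citep{kuhlmann} or from given labellings \citep{bengel}. In graph theory, \citet{konrad} reconstruct an unknown graph from adversarially chosen maximal independent sets of induced subgraphs. They show that $O(\Delta^2\log n)$ randomised non-adaptive queries suffice, and that $\Omega(\Delta^2)$ are needed in the worst case even with adaptivity. For strict preferences under Reduction 1, our answers are also maximal independent sets. However, our graph is known, the unknown is the order that selects the sets, and adaptivity helps almost quadratically. Isolating vertices by sampling at a rate of about $1/\Delta$, as our verifiers do, is also the basis of their algorithm.

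If questions are limited to pairs and preferences are strict, Reduction 1 gives the problem of finding an unknown acyclic orientation by edge queries \citep{aigner,pikhurko}. With the promise that consecutive elements are adjacent, this becomes generalised sorting \citep{hkk}. Predicting edge directions and then checking them is an established approach there, used recently by \citet{daliri}. In those models a query returns one comparison, so the interference studied here does not arise.

Our sampling estimates are instances of Occam's razor \citep{blumer}, and recursing on a random subset of the edges follows \citet{kkt}. Describing a large set through a few vertices of high degree is due to \citet{kw}. Proposition~\ref{prop:cont} applies that idea at all scales of an order.

Three questions remain open. First, we have not determined the cost of every individual framework. The hub example shows that with many triangles, transitivity can make elicitation much cheaper than $\varphi$. Second, we do not know whether $Q_4(\AS)=\tilde O(\varphi)$, nor which parameters govern individual non-symmetric frameworks under Reductions 2 and 3. Third, our bounds count questions and not running time. As stated, the strategy searches for large induced matchings, placements and colourings. An efficient strategy with a small power of $\log n$ would be needed for use with human subjects.

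\section{Conclusions}\label{sec:conc}

We have studied how many grounded labellings identify an agent's defeat relation on a known framework without self-attacks. Under Reductions 1 and 2, $\tilde O(\varphi)$ labellings suffice. Under Reduction 1, this is optimal up to polylogarithmic factors for each framework with a triangle-free conflict graph. Under all four reductions, $\tilde O(\min\{n,\chi\Delta\})$ labellings suffice, and this is optimal in the worst case to the same precision. A nearly linear number of an agent's evaluations thus always reveals every preference that affects its reasoning, even where comparing arguments in pairs takes quadratically many questions.

\end{document}
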